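# Weak Learning of Decision Lists by Halfspaces is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that labeled examples in $\{0,1\}^n$ are classified perfectly by a *decision list*. A consistent list can then be found in polynomial time. We show that no fast parallel algorithm can find even a *halfspace* with accuracy $1/2+\epsilon$, unless all of P can be decided in polylogarithmic space. This holds for $\epsilon=2^{-(\log n)^{1-\alpha}}$, for any constant $\alpha>0$, and for hypotheses that are arbitrary functions of $1/\epsilon$ halfspaces. Quantitatively, weakly learning a list whose labels alternate $B$ times is as hard as evaluating a circuit of depth nearly $B$. This matches the greedy algorithm.

The proof rests on a gap theorem for Horn derivations. It is hard to tell whether a system of rules derives every fact from nothing, or maps every set of a prescribed size to a much smaller set. We turn such a system into examples whose attribute noise is harmless to a list that reads the rules in the order of derivation. When the system contracts, the same noise defeats every halfspace.

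## 1 Introduction

Monomials, decision lists and halfspaces form an increasing chain of concept classes, each learnable in polynomial time from noiseless examples. Feldman, Guruswami, Raghavendra and Wu [FGRW12] showed that a little noise makes the whole chain hard. Even when a monomial has accuracy $1-\epsilon$, finding a halfspace of accuracy $1/2+\epsilon$ is NP-hard.

We ask what remains of this theorem when there is no noise. For monomials nothing remains. One keeps the literals satisfied by all positive examples, and this can be done for all literals at once. For decision lists, Rivest's algorithm [Riv87] works down from the top of the list and may need many rounds. Until the top has been found, the examples it classifies act as noise for the rest of the list.

Could a parallel algorithm avoid these rounds if it may output any halfspace and misclassify 49% of the examples? We show that it cannot, under a standard worst-case assumption.

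**Theorem 1.1.** *For every constant $0<\alpha<1$, the following problem is hard for* P *under deterministic polylogarithmic-space reductions. Given a multiset of labeled examples over $\{0,1\}^n$, and writing $\epsilon=2^{-(\log n)^{1-\alpha}}$, distinguish between two cases.*

- *Some decision list agrees with all the examples.*
- *No Boolean function of at most $1/\epsilon$ halfspaces agrees with more than a $(1/2+\epsilon)$-fraction of them.*

Let $\mathrm{polyL}=\mathrm{DSPACE}(\log^{O(1)}n)$, which contains NC. The accuracy of a halfspace can be computed in NC. So an NC algorithm that weakly learns decision lists by halfspaces would give $\mathrm P\subseteq\mathrm{polyL}$. The constant $1/2$ is optimal, as one of the two constant hypotheses attains it.

The theorem applies in particular to proper learning of decision lists. It also covers boosted votes of up to $1/\epsilon$ halfspaces, and networks of any depth whose input is read by at most $1/\epsilon$ threshold gates.

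The reduction also identifies the number of rounds needed. Say that a list has *$B$ blocks* if it can be cut into $B$ segments, each using a single label. In the next statement, algorithms may use quasi-polynomially many processors, and $S$ is the input size.

**Theorem 1.2.** *Given $B$ and examples consistent with a $B$-block decision list, a consistent list can be found in parallel time $B\cdot\mathrm{polylog}(S)$.*

*Conversely, suppose that for some constant $c\ge0$ a halfspace of accuracy $0.51$ can be found for such examples in parallel time $B^c\cdot\mathrm{polylog}(S)$. Then every circuit with $N$ gates arranged in $D$ levels can be evaluated in parallel time $D^c\cdot\mathrm{polylog}(N)$.*

Our reduction has quasi-polynomial size, so it does not prove P-completeness under logarithmic-space reductions. As in [FGRW12], the form of the hypothesis matters. We make no claim about polynomial threshold functions or unrestricted hypotheses.

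### Previous work

The theorem of [FGRW12] was extended to functions of constantly many halfspaces by Ghoshal and Saket [GS21]. Bhattacharyya, Ghoshal and Saket [BGS18] proved that noisy halfspaces are hard to weakly learn by polynomial thresholds. These NP-hardness results cannot extend to noiseless decision lists unless $\mathrm P=\mathrm{NP}$.

The closest earlier result on parallel learning that we know is due to Vitter and Lin [VL92]. They showed that several classes related to linear programming are not NC-learnable unless $\mathrm P\subseteq\mathrm{RNC}$. Such reductions run the learner with an error so small that it must fit every example. Likewise, the classical P-completeness results for Horn formulas and linear programs [GHR95], including approximation of the optimum [Ser91], require all constraints to hold. Long and Servedio [LS13] gave a parallel algorithm for large-margin halfspaces, and a lower bound for boosting with an oracle weak learner. We know of no earlier hardness result for learning decision lists in parallel to constant accuracy.

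Several of our tools come from earlier work.

- Matching moments between positive and negative examples is the method of [FGRW12]. Our gadget uses the geometric behavior of alternating lists that underlies Beigel's lower bound [Bei94].
- Pairing the examples, and comparing their difference with the anti-concentration of shared noise, follows [GS21].
- Our arithmetization uses sum-check polynomials [LFKN92, GKR15]. Maintaining a proof during a computation is the idea of incrementally verifiable computation [Val08, NPR19]. Gál and Szegedy [GS95] related PCPs to adversarial faults in circuits.
- Lemma 3.3 adapts the interpolation and power-series method of [AS03, HKSS23], with an advice point as in [STV01].

The new ingredients are the gap theorem for Horn systems (Theorem 2.2) and its conversion into examples with perfect completeness.

**Organization of the paper.** Section 2 states the gap theorem and outlines the proof. Section 3 collects tools. Section 4 turns Horn systems into examples. Section 5 turns circuits into Horn systems and proves the main theorems.

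**Notation.** Labels are $\pm1$ and logarithms are to base 2. A halfspace outputs $+1$ if $\langle w,x\rangle\ge\theta$ and $-1$ otherwise. A decision list is a sequence of (literal, label) pairs. It outputs the label of the first satisfied literal, or a default label if there is none.

A circuit has $N\ge2$ gates on given levels $0,\dots,D$, where $1\le D\le N$. Gates on level 0 have value 0. Every other gate $g$ is the NAND of gates $g',g''$ on lower levels. Computing the value of a designated output gate $o$ is P-complete [GHR95].

## 2 Proof Overview

The reduction passes through the following objects.

**Definition 2.1.** A *Horn system* consists of a finite set $F$ of *facts* and a finite family $V$ of *rules*. Each rule $v$ has $\mathrm{body}(v)\subseteq F$ and $\mathrm{head}(v)\in F$. For $H\subseteq F$ let
$$\Gamma(H)=\{\mathrm{head}(v):\mathrm{body}(v)\subseteq H\}.$$
The system is *complete in $\rho$ rounds* if $\Gamma^\rho(\emptyset)=F$. It is *$(s,\delta)$-contracting* if $4/\delta\le s\le|F|$, every body has at most $\delta s$ facts, and
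$$|\Gamma(H)|\le\delta s\quad\text{whenever }|H|\le s.$$

**Theorem 2.2.** *Given a circuit and an integer $1/\delta\ge2$, one can construct in space $\mathrm{polylog}(N/\delta)$ a Horn system with $|F|,|V|\le(N/\delta)^{O(\log^4N)}$ and a positive integer $s$ such that:*

- *if the circuit outputs 1, the system is complete in $O(D\log N)$ rounds;*
- *if the circuit outputs 0, the system is $(s,\delta)$-contracting.*

### 2.1 From Horn systems to examples

Each rule owns a few coordinates. To generate an example, we pick a random set $P$ of facts. Rules whose bodies meet $P$ receive random signs. Of the other rules, those with heads in $P$ receive an encoding of the label, and the rest receive zeros.

Suppose every fact can be derived, and scan the rules of a derivation in order. A fact is derived before it is used, so the scan reaches the label before it reaches any noise. This gives a decision list with no errors.

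In a contracting system, any collection of rules whose heads are likely to meet $P$ has bodies that meet $P$ many times. Randomized rounding extends this to the real weights of a halfspace. There is one further danger: many small weights could add up coherently on the label while the random signs cancel. We prevent this by encoding the label with a vector whose mean is exponentially small.

### 2.2 From circuits to Horn systems

The usual Horn encoding of a circuit does not contract, because false values on one level can produce just as many false values on the next. We instead encode the computation as a sequence of low-degree polynomials. Before deriving a value of the next polynomial, a rule checks a short algebraic proof of the entire computation so far.

The set $H$ may be much larger than the true computation, and may be concentrated on a few of the polynomials. The check must therefore be sound against long lists of proposed values. Given this, $\Gamma(H)$ contains little beyond the true computation. A last family of rules derives every fact if the output is 1.

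## 3 Preliminaries

### 3.1 Anti-concentration and small sample spaces

The first lemma is a standard case of the Kolmogorov–Rogozin–Esseen inequality.

**Lemma 3.1.** *Let $c_1,\dots,c_n\in\mathbb R$ satisfy $\sum_i\min(1,c_i^2)\ge\Xi>0$. For independent uniform signs $\sigma_i$ and any $\theta$,*
$$\Pr\Big[\big|\textstyle\sum_ic_i\sigma_i-\theta\big|\le1\Big]=O(\Xi^{-1/2}).$$

*Proof.* If at least $\Xi/2$ coefficients exceed 1 in absolute value, fix the other signs and apply the Erdős–Littlewood–Offord inequality. Otherwise the coefficients with $|c_i|\le1$ have squares summing to at least $\Xi/2$. Fix the other signs and apply the Berry–Esseen theorem. ∎

**Lemma 3.2** ([MZ13, Corollary 1.6], with the generator of [Nis92]). *For all $n$ and $\eta>0$ there is a generator with values in $\{\pm1\}^n$ and seed length $O(\log n\cdot\log(n/\eta))$ that fools every halfspace with error at most $\eta$. It is computable in space polynomial in its seed length.*

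We also use pairwise independent uniform elements of a set of size $A$. Identify the set with $\mathbb Z_A$ and choose $a_0,a_1,\dots$ uniformly and independently. The $i$th element is $a_0+\sum_j i_ja_j$, where $i_1,i_2,\dots$ are the bits of $i$.

### 3.2 Lists on lines

The next lemma says that a short list of values at a typical point $y$ determines a short list of polynomials. These explain everything that the lists allow on the line from $y$ to a given point. The proof is in Appendix A.

**Lemma 3.3.** *Let $M,d\ge1$ and $\ell\ge\max(M,d,2)$ be integers. Let $\mathbb F$ have prime order $q\ge\ell^{4M+5}$, and let $L\subseteq\mathbb F^M\times\mathbb F$ have size at most $\ell q^M$. There are $M$-variate polynomials $G_{y,c}$ of total degree at most $d$, one for each $(y,c)\in L$, with the following property.*

*For every $a\in\mathbb F^M$, and all but a $6/\ell^2$ fraction of $y\in\mathbb F^M$, every univariate $p$ of degree at most $d$ such that*
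$$\big(y+\tau(a-y),\,p(\tau)\big)\in L\quad\text{for all }\tau\in\mathbb F$$
*satisfies $p(1)=G_{y,p(0)}(a)$.*

## 4 Construction of the Test

Fix a Horn system $(F,V)$, a positive integer $s$ and an integer $1/\eta\ge2$. Put
$$\delta=\eta^3,\qquad k=\lceil\log|V|\rceil+1,\qquad R=\Big\lceil\frac{|F|}{\eta^2s}\Big\rceil,\qquad K=\frac{Rs}{|F|}.$$

### 4.1 The distribution $\mathcal D$

**Lemma 4.1.** *There is a distribution $\mathcal D$ on nonzero vectors $\xi\in\{0,\pm1\}^k$, sampled with $k-1$ random bits, such that the first nonzero entry of $\xi$ is always $+1$ and $\mathbf E[\xi]=(2^{1-k},0,\dots,0)$.*

*Proof.* Choose $I\in[k]$ with $\Pr[I=1]=2^{1-k}$ and $\Pr[I=i]=2^{i-1-k}$ for $i\ge2$. Let $\xi=(0,\dots,0,1,-1,\dots,-1)$, with the 1 in position $I$. For $i\ge2$ we have $\mathbf E[\xi_i]=\Pr[I=i]-\Pr[I<i]=0$. ∎

### 4.2 The test

We describe examples as vectors $x=(x_v)_{v\in V}$ with $x_v\in\{0,\pm1\}^k$. Each entry is then written as the two bits $\mathbf 1[x_{v,i}=1]$ and $\mathbf 1[x_{v,i}=-1]$, so that $n=2k|V|$. The first three steps below use independent randomness.

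> 1. Choose pairwise independent uniform facts $f_1,\dots,f_R$, and let $P=\{f_1,\dots,f_R\}$. A rule is *blocked* if its body meets $P$. It is *active* if it is not blocked and its head is in $P$.
> 2. Choose pairwise independent vectors $\xi_v\sim\mathcal D$ for $v\in V$.
> 3. Choose $\sigma\in\{\pm1\}^{V\times[k]}$ from the generator of Lemma 3.2 with error $\eta$.
> 4. For both $b=+1$ and $b=-1$, output the example $(x^b,b)$, where
> $$x^b_v=\begin{cases}\sigma_v&\text{if $v$ is blocked},\\ b\,\xi_v&\text{if $v$ is active},\\ 0&\text{otherwise}.\end{cases}$$

The instance lists the pair of examples for every outcome of the random choices. It can be written out in space $\mathrm{polylog}(|F||V|/\eta)$.

**Theorem 4.2** (completeness). *If the system is complete in $\rho$ rounds, then a decision list with $2k\rho$ blocks agrees with every example.*

**Theorem 4.3** (soundness). *If the system is $(s,\delta)$-contracting, then every halfspace $h$ on $\{0,1\}^n$ satisfies*
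$$\Pr[h(x^{+1})\ne h(x^{-1})]=O(k\eta).$$

*Proof of Theorem 4.2.* The sets $H_j=\Gamma^j(\emptyset)$ increase with $j$. For each fact $f$, let $j(f)$ be the first $j$ with $f\in H_j$. Fix a rule $v_f$ with head $f$ and body contained in $H_{j(f)-1}$.

The list goes through the pairs $(j,i)\in[\rho]\times[k]$ in lexicographic order. For each pair it has two blocks, both ranging over all $f$ with $j(f)=j$. The first consists of the items "if $x_{v_f,i}=1$, output $+1$". The second consists of the items "if $x_{v_f,i}=-1$, output $-1$".

Given an example, let $j^*=\min_{f\in P}j(f)$. Then $P$ misses $H_{j^*-1}$, so no rule $v_f$ with $j(f)\le j^*$ is blocked. Those with $j(f)<j^*$ are not active and hence carry zeros. At least one with $j(f)=j^*$ is active.

The list therefore stops at a pair $(j^*,i)$. Every nonzero entry examined at this pair is the first nonzero entry of some $b\,\xi_v$, and so equals $b$. ∎

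### 4.3 Proof of soundness (Theorem 4.3)

Since $s\le|F|$, we have $\eta^{-2}\le K\le2\eta^{-2}$, and so $\delta K\le2\eta$.

The two bits encoding an entry are $(|x_{v,i}|\pm x_{v,i})/2$. Thus $h$ tests an inequality $\langle w,x\rangle+\langle w',|x|\rangle\ge\theta$. The vector $|x^b|$ depends only on $P$ and $\xi$. Hence $h(x^b)$ tests whether $Z+bY\ge\theta'$, where
$$Y=\sum_{v\text{ active}}\langle w_v,\xi_v\rangle,\qquad Z=\sum_{v\text{ blocked}}\langle w_v,\sigma_v\rangle,$$
and $\theta'$ depends only on $P$ and $\xi$.

Suppose first that the bodies of the rules with $w_v\ne0$ cover at most $s$ facts. These rules then have at most $\delta s$ heads. The set $P$ contains one of these heads with probability at most $\delta K\le2\eta$, and otherwise $Y=0$. The theorem holds in this case.

Now suppose that those bodies cover more than $s$ facts. Define
$$\pi_v=\min(1,\|w_v\|_2^2),\qquad \beta_f=\sum_{v:\,f\in\mathrm{body}(v)}\pi_v,\qquad \gamma_f=\sum_{v:\,\mathrm{head}(v)=f}\pi_v .$$
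Scaling $(w,w',\theta)$ by a positive constant does not change $h$. As the constant grows, $\sum_f\min(1,\beta_f)$ increases continuously from 0 to more than $s$. We may therefore assume
$$\sum_f\min(1,\beta_f)=s/2.\tag{1}$$
The next two lemmas show that, at this scale, the signal is small and the noise is large.

**Lemma 4.4** (small signal). $\Pr[|Y|>1]\le8(k+1)\eta$.

*Proof.* We first show that
$$\sum_f\min(1,\gamma_f)\le4\delta s.\tag{2}$$
Select each rule $v$ independently with probability $\pi_v$, and let $\chi$ be the number of distinct heads selected. By (1), the selected bodies cover at most $s/2$ facts in expectation. With probability at least $1/2$ they cover at most $s$ facts, and then $\chi\le\delta s$.

Each rule has just one head, so $\chi$ is a sum of independent indicators. Its mean satisfies
$$\mu\ge\sum_f(1-e^{-\gamma_f})\ge\tfrac12\sum_f\min(1,\gamma_f).$$
If $\mu>2\delta s\ge8$, Chebyshev's inequality would give $\Pr[\chi\le\delta s]\le4/\mu<1/2$. Hence $\mu\le2\delta s$, which proves (2).

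Now fix $f_1,\dots,f_R$, and let $W=\sum_{v\text{ active}}\|w_v\|_2^2$. Pairwise independence gives $\mathrm{Var}(Y)\le kW$. Lemma 4.1 and Cauchy–Schwarz give $(\mathbf E Y)^2\le4^{1-k}|V|\,W\le W$. The conditional probability that $|Y|>1$ is therefore at most
$$(k+1)\min(1,W)\le(k+1)\sum_{i=1}^R\min(1,\gamma_{f_i}).$$
By (2), the right side has mean at most $4(k+1)\delta K\le8(k+1)\eta$. ∎

**Lemma 4.5** (large noise). *With probability at least $1-16\eta$, we have $\sum_{v\text{ blocked}}\pi_v\ge K/8$.*

*Proof.* Put $\lambda_{f,v}=\pi_v/\max(1,\beta_f)$ if $f\in\mathrm{body}(v)$, and $\lambda_{f,v}=0$ otherwise. Then $\sum_v\lambda_{f,v}=\min(1,\beta_f)$. Define
$$S_1=\sum_i\sum_v\lambda_{f_i,v},\qquad S_2=\sum_{i\ne i'}\sum_v\lambda_{f_i,v}\,\mathbf 1[f_{i'}\in\mathrm{body}(v)].$$
A rule whose body contains $f_i$ for exactly one index $i$ contributes at most $\pi_v$ to $S_1-S_2$. Every other rule contributes at most 0. Thus $\sum_{v\text{ blocked}}\pi_v\ge S_1-S_2$.

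The variable $S_1$ is a sum of $R$ pairwise independent terms in $[0,1]$, and it has mean $K/2$ by (1). Chebyshev's inequality gives $\Pr[S_1<K/4]\le8/K\le8\eta$.

Bodies have at most $\delta s$ facts, so pairwise independence gives $\mathbf E S_2\le(K/2)\cdot\delta K$. Markov's inequality gives $\Pr[S_2>K/8]\le4\delta K\le8\eta$. ∎

*Proof of Theorem 4.3.* Except with probability $O(k\eta)$ over $P$ and $\xi$, we have $|Y|\le1$ and
$$\sum_{v\text{ blocked}}\ \sum_{i=1}^k\min(1,w_{v,i}^2)\ \ge\sum_{v\text{ blocked}}\pi_v\ \ge\ \frac1{8\eta^2}.$$
Fix such $P$ and $\xi$. If $h(x^{+1})\ne h(x^{-1})$, then $|Z-\theta'|\le1$. For uniform signs this event has probability $O(\eta)$ by Lemma 3.1. Its indicator is a difference of two halfspace indicators in $\sigma$, so using the generator adds at most $2\eta$. ∎

## 5 Reduction from Circuit Value

We now prove Theorem 2.2. Set
$$m=\lceil\log N\rceil,\quad M=3m,\quad d=5m,\quad \kappa=2m+1,\quad T=2D\kappa,\quad \ell=1000(T+1)/\delta .$$
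Let $\mathbb F$ have prime order $q\in[\ell^{4M+5},2\ell^{4M+5}]$.

### 5.1 A sequence of polynomials that certifies itself

Name the gates by distinct points of $\{0,1\}^m$. Let $e_g$ be the multilinear polynomial that is 1 at $g$ and 0 elsewhere on $\{0,1\}^m$. Write $z\in\mathbb F^M$ as $(z_1,z_2,z_3)$ with $z_i\in\mathbb F^m$. With all sums ranging over the gates on levels $1,\dots,t$, define
$$X_t(z)=\sum_g\mathrm{val}(g)\,e_g(z_1),\qquad W_t(z)=\sum_ge_g(z_1)\,e_{g'}(z_2)\,e_{g''}(z_3).$$

A *pass of level $t$* transforms a polynomial $G$ in $\kappa$ steps. The first step replaces $G$ by
$$W_t(z)\big(1-G(z_2,0,0)\,G(z_3,0,0)\big).$$
The other $2m$ steps treat the variables of $(z_2,z_3)$ one at a time. Each replaces the current polynomial by the sum of its two restrictions with that variable set to 0 and to 1. The result of the pass is
$$(\mathcal F_tG)(z)=\sum_ge_g(z_1)\big(1-G(g',0,0)\,G(g'',0,0)\big).$$
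In particular $\mathcal F_tX_{t-1}=\mathcal F_tX_t=X_t$.

Start with $\Pi_0=X_0=0$. For $t=1,\dots,D$, apply the pass of level $t$ *twice*. The second pass changes nothing, and this will certify the first. Let $\Pi_j$ be the polynomial after $j$ steps. It has degree at most $d$, and
$$\Pi_{(2t-1)\kappa}=\Pi_{2t\kappa}=X_t.$$
Add a last step $\Pi_{T+1}(z)=\Pi_T(o,0,0)$, so that $\Pi_{T+1}$ is the constant $\mathrm{val}(o)$.

Every step has the form
$$\Pi_j(z)=\Phi_j\big(z,\ \Pi_{j-1}(\phi_jz),\ \Pi_{j-1}(\psi_jz)\big).$$
Here $\phi_j,\psi_j$ are affine maps, and $\Phi_j(z,c,c')$ is $W_t(z)(1-cc')$, or $c+c'$, or $c$.

For $1\le j\le T+1$, let $t=\lfloor(j-1)/(2\kappa)\rfloor$ and define the *window*
$$I_j=\{\max(0,(2t-1)\kappa),\ \dots,\ j-1\}.$$
It has at most $3\kappa\le9m$ elements. Its *identities* are the following $|I_j|$ equations in unknown polynomials $(G_i)_{i\in I_j}$:

- $G_i(z)=\Phi_i\big(z,G_{i-1}(\phi_iz),G_{i-1}(\psi_iz)\big)$ whenever $i-1,i\in I_j$;
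- $G_{(2t-1)\kappa}(z)=G_{2t\kappa}(z)$ if $t\ge1$, or $G_0(z)=0$ if $t=0$.

**Lemma 5.1.** *The unique solution of these identities is $G_i=\Pi_i$ for all $i\in I_j$.*

*Proof.* The $\Pi_i$ form a solution, and the first polynomial of any solution determines the rest. This settles the case $t=0$.

For $t\ge1$, the identities force $G=G_{(2t-1)\kappa}$ to satisfy $G=\mathcal F_tG$. Hence $G(g,0,0)=0$ for gates on level 0. Induction on the level gives $G(g,0,0)=\mathrm{val}(g)$ for all gates up to level $t$. Therefore $G=\mathcal F_tG=X_t$. ∎

### 5.2 Local views

A *claim* is a triple $(i,a,c)\in\{0,\dots,T\}\times\mathbb F^M\times\mathbb F$. It is *true* if $\Pi_i(a)=c$.

Fix $j\in[T+1]$, a point $z\in\mathbb F^M$ and a *seed* $\omega=(y,u)\in\mathbb F^M\times\mathbb F^M$. For $i\in I_j$ define the query set
$$A_i=\begin{cases}\{u,\phi_{i+1}u,\psi_{i+1}u\}&\text{if }i<j-1,\\ \{u,\phi_jz,\psi_jz\}&\text{if }i=j-1.\end{cases}$$

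**Definition 5.2.** A *view* for $(j,z,\omega)$ is a family of univariate polynomials $p_{i,a}$ of degree at most $d$, indexed by $i\in I_j$ and $a\in A_i$, such that:

1. for each $i$, the value $p_{i,a}(0)$ is the same for all $a\in A_i$;
2. the identities of $I_j$, evaluated at $u$, hold when each $G_i(a)$ is replaced by $p_{i,a}(1)$.

The *claims* of the view are the triples $(i,\ y+\tau(a-y),\ p_{i,a}(\tau))$ for all $i$, $a$ and $\tau\in\mathbb F$. Its *value* is
$$\Phi_j\big(z,\ p_{j-1,\phi_jz}(1),\ p_{j-1,\psi_jz}(1)\big).$$

The *honest view* is given by $p_{i,a}(\tau)=\Pi_i(y+\tau(a-y))$. Its claims are true and its value is $\Pi_j(z)$.

**Lemma 5.3.** *Let $L$ be a set of at most $\ell q^M$ claims, and fix $j$ and $z$. For all but a $1/\ell$ fraction of seeds $\omega$, every view for $(j,z,\omega)$ with all its claims in $L$ has value $\Pi_j(z)$.*

*Proof.* For each $i$, apply Lemma 3.3 to $L_i=\{(a,c):(i,a,c)\in L\}$, obtaining polynomials $G^i_{y,c}$. We exclude three events for a uniform seed $(y,u)$.

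(a) More than $\ell^3$ claims of $L$ concern the point $y$. By Markov's inequality this has probability at most $\ell^{-2}$.

(b) The conclusion of Lemma 3.3 fails for some $L_i$ with $i\in I_j$ and some $a\in A_i$. There are at most $27m$ such pairs $(i,a)$, and they are determined before $y$ is chosen. The probability is at most $162m/\ell^2$.

(c) Event (a) does not occur, but some identity, with polynomials of the form $G^i_{y,c}$ substituted for its unknowns, is false as a polynomial identity and yet holds at $u$. Each identity has at most two unknowns. Given $y$, there are thus at most $9m\ell^6$ substituted identities, each of degree at most $3m+2d=13m$. By the Schwartz–Zippel lemma the probability is at most $117m^2\ell^6/q\le\ell^{-2}$.

The total probability is at most $164m/\ell^2\le1/\ell$.

Suppose none of these events occurs, and take a view with all its claims in $L$. Let $c_i$ be the common value $p_{i,a}(0)$. Then $(y,c_i)\in L_i$, and we put $G_i=G^i_{y,c_i}$. Since (b) does not occur, $p_{i,a}(1)=G_i(a)$ for every query. So the $G_i$ satisfy the identities at $u$. Since (a) and (c) do not occur, they satisfy them identically. Lemma 5.1 gives $G_i=\Pi_i$, and the value of the view is $\Pi_j(z)$. ∎

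### 5.3 The Horn system

A single failing seed may support as many as $q$ false values. We therefore repeat the check. Let $r=4M+6$, so that $\ell^{-r}\le1/q$, and let $\Omega$ be the set of $r$-tuples of seeds.

> **Facts.** These are the tuples $(i,z,c,\bar\omega)$ with $(i,z,c)$ a claim and $\bar\omega\in\Omega$. We call them the *copies* of the claim.
>
> **Initial rules.** Each fact $(0,z,0,\bar\omega)$ is the head of a rule with empty body.
>
> **Other rules.** Take $j\in[T+1]$, $z\in\mathbb F^M$ and $\bar\omega=(\omega_1,\dots,\omega_r)$. Take views for $(j,z,\omega_1),\dots,(j,z,\omega_r)$ that have a common value $c$. The body consists of all copies of all their claims.
> - If $j\le T$, include a rule with this body and head $(j,z,c,\bar\omega)$.
> - If $j=T+1$ and $c=1$, include a rule with this body and head $(i,z,c',\bar\omega)$ for every $0\le i\le T$ and $c'\in\mathbb F$.

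*Proof of Theorem 2.2.* Put $U=q^M|\Omega|$ and $s=\ell U$. Then $4/\delta\le s\le(T+1)qU=|F|$. A body has at most $27mrq\,|\Omega|\le U\le\delta s$ facts.

A rule is described by $O(rmd)=O(m^3)$ field elements. Thus
$$|F|,|V|\le q^{O(m^3)}=(N/\delta)^{O(\log^4N)}.$$
In space $\mathrm{polylog}(N/\delta)$ we can find $q$ by trial division, enumerate the descriptions, check the conditions on views, and list the bodies. The checks evaluate $W_t$ by summing over the gates, and never use the values of the gates.

*Completeness.* Using honest views and induction on $j$, every copy of a true claim about $\Pi_j$ is derived by round $j+1$. If the circuit outputs 1, all honest views for $j=T+1$ have value 1. Every fact is then derived by round $T+2$.

*Soundness.* Suppose the circuit outputs 0, and let $|H|\le s$. Let $L$ be the set of claims all of whose copies lie in $H$. Then $|L|\le\ell q^M$.

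Call $(j,z,\bar\omega)$ *bad* if each of its $r$ seeds admits a view with claims in $L$ and value different from $\Pi_j(z)$. By Lemma 5.3, each $j$ has at most $\ell^{-r}U\le U/q$ bad triples. Every member of $\Gamma(H)$ is of one of three kinds.

- It is a copy of a true claim. There are $(T+1)U$ of these.
- It is a head belonging to a bad triple with $j\le T$. Each such triple has at most $q$ heads, for a total of at most $TU$.
- It is a head belonging to a triple with $j=T+1$. The triple must be bad, because $\Pi_{T+1}=0$. Each has at most $(T+1)q$ heads, for a total of at most $(T+1)U$.

Hence $|\Gamma(H)|\le3(T+1)U\le\delta s$. ∎

### 5.4 Proof of Theorems 1.1 and 1.2

Composing the two constructions gives the following statement.

**Theorem 5.4.** *Given a circuit and an integer $1/\zeta\ge2$, one can construct in space $\mathrm{polylog}(N/\zeta)$ a multiset of examples over $\{0,1\}^n$, with $n\le(N/\zeta)^{O(\log^4N)}$, such that:*

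- *(Completeness) If the circuit outputs 1, the examples are consistent with a decision list of $D\cdot\mathrm{polylog}(N/\zeta)$ blocks.*
- *(Soundness) If it outputs 0, then for every $t$, every Boolean function of $t$ halfspaces has accuracy at most $1/2+t\zeta$.*

*Proof.* Let $\eta=(\zeta/(CN))^2$ for a large integer constant $C$. Apply Theorem 2.2 with $\delta=\eta^3$, and then the test of Section 4. Polylogarithmic-space reductions compose, which gives the space bound. Completeness is Theorem 4.2.

Since $k=O(\log^5(1/\eta))$, the bound in Theorem 4.3 is $O(\sqrt\eta)$, which is at most $\zeta$ for large $C$. A function of $t$ halfspaces therefore takes the same value on $x^{+1}$ and $x^{-1}$ for all but a $t\zeta$ fraction of pairs. On each such pair it misclassifies exactly one example. ∎

*Proof of Theorem 1.1.* Choose an integer $C'$ with $(C'+4)(1-\alpha)<C'$, and take $\zeta=2^{-m^{C'}}$. Then $\log n=O(m^{C'+4})$. For large $N$ this gives $2(\log n)^{1-\alpha}\le m^{C'}$, that is, $\zeta\le\epsilon^2$. Hence $t\zeta\le\epsilon$ whenever $t\le1/\epsilon$. ∎

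*Proof of Theorem 1.2.* The upper bound is Rivest's algorithm run in rounds. In each round, find every literal such that the remaining examples satisfying it share one label. Append these literals with their labels, and delete the examples they cover. By induction, after $i$ rounds no example decided by the first $i$ blocks of the target remains. After $B$ rounds, all remaining examples have the default label. Each round takes polylogarithmic parallel time.

For the converse, apply Theorem 5.4 with $\zeta=1/200$. Polylogarithmic space can be simulated in polylogarithmic parallel time with quasi-polynomially many processors [Bor77]. Run the assumed algorithm with $B=D\cdot\mathrm{polylog}(N)$, stopping it at its resource bounds. Accept if it returns a halfspace of accuracy at least $0.51$. This happens exactly when the circuit outputs 1. ∎

## Appendix A: Proof of Lemma 3.3

We use Hensel's lemma in the following form. If a polynomial $S(x,Y)$ satisfies $S(y,c)=0$ and $\partial_YS(y,c)\ne0$, then there is a unique formal power series $g$ in $x-y$ with constant term $c$ and $S(x,g)=0$.

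**Interpolation.** Put $\theta=\ell^{-3}$ and $E=\ell^{4M+1}$, so that $Ed\le\theta q$. The number of monomials in $x\in\mathbb F^M$ of total degree at most $\theta q$ is at least
$$(\theta q)^M/M!\ge(q/\ell^4)^M.$$
Since $(E+1)(q/\ell^4)^M>|L|$, some nonzero polynomial $Q(x,Y)$ vanishes on $L$ and has degree at most $\theta q$ in $x$ and at most $E$ in $Y$. Let $Q_*(x)\neq0$ be its leading coefficient as a polynomial in $Y$. Write $Q^{(i)}=\partial_Y^iQ$. As the characteristic $q$ exceeds $E$, these derivatives detect the multiplicities of roots.

**The polynomials.** Let $(y,c)\in L$. If $Q_*(y)=0$, put $G_{y,c}=0$. Otherwise $c$ is a root of $Q(y,\cdot)$ of some multiplicity $\mu\ge1$, and hence a simple root of $Q^{(\mu-1)}(y,\cdot)$. Let $g_{y,c}$ be the corresponding power series root of $Q^{(\mu-1)}$. Let $G_{y,c}$ be its truncation to total degree at most $d$ in $x-y$.

**The exceptional points.** Fix $a$. Discard $y=a$ and all zeros of $Q_*$. By Schwartz–Zippel, these make up at most a $q^{-M}+\theta$ fraction of the points.

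Consider a line $\Lambda$ through $a$ on which $Q_*$ is not identically zero. Let $\mathcal P_\Lambda$ be the set of polynomials of degree at most $d$ on $\Lambda$ whose graphs lie in $L$. For $p\in\mathcal P_\Lambda$, the univariate polynomial $Q(x,p(x))|_\Lambda$ has degree at most $\theta q+Ed\le2\theta q<q$. It vanishes at all $q$ points, so it is zero.

Thus $p$ is a root of $Q|_\Lambda$, regarded as a nonzero polynomial in $Y$. In particular $|\mathcal P_\Lambda|\le E$. Let $\mu(p)$ be the multiplicity of this root. Then $Q^{(\mu(p))}(x,p(x))|_\Lambda$ is a nonzero polynomial of degree at most $2\theta q$. Discard its zeros, for every $\Lambda$ and $p$.

Two members of $\mathcal P_\Lambda$ agree in at most $d$ points. So the graph of each member has at least $q-1-(E-1)d\ge q/2$ points that lie neither above $a$ nor on the graph of another member. Distinct lines through $a$ meet only at $a$. Therefore $\sum_\Lambda|\mathcal P_\Lambda|\le2|L|/q$, and the previous step discards at most $4\theta|L|$ points. The total fraction discarded is at most
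$$q^{-M}+\theta+4\theta\ell\le6/\ell^2 .$$

**The remaining points.** Suppose $y$ was not discarded, and let $p$ be as in the statement. Parametrize the line $\Lambda$ through $y$ and $a$ by $x(\tau)=y+\tau(a-y)$, so that $p\in\mathcal P_\Lambda$. Put $c=p(0)$ and $\mu=\mu(p)$.

We have $Q^{(i)}(x(\tau),p(\tau))\equiv0$ for $i<\mu$, while $Q^{(\mu)}(y,c)\ne0$. Hence $c$ has multiplicity exactly $\mu$ in $Q(y,\cdot)$. Both $p(\tau)$ and $g_{y,c}(x(\tau))$ are then power series roots of $Q^{(\mu-1)}(x(\tau),Y)$ with constant term $c$. By the uniqueness in Hensel's lemma, they are equal.

Truncating at degree $d$ gives $p(\tau)=G_{y,c}(x(\tau))$. Setting $\tau=1$ gives $p(1)=G_{y,c}(a)$. ∎
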